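# A Dimension Threshold for the Deterministic Complexity of Finding Zeros of Generalized Monotone Operators with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations of a Lipschitz operator $B$ a deterministic method needs to reach $\|B(x)\|\le\varepsilon$, when $B$ is monotone, or satisfies Minty's condition, relative to an unknown nonlinear kernel. The kernel is strongly monotone and Lipschitz, with condition number at most a fixed $\kappa>1$. The Lipschitz constant of $B$ and the distance to a solution are at most one. Under Minty's condition, the answer is $\varepsilon^{-o(1)}$ in dimension $o(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$. It is $\varepsilon^{-\pi/\arcsin(1/\kappa)+o(1)}$ as soon as the dimension grows faster than $\ln(1/\varepsilon)$. A regularized dynamical system with memory attains the latter exponent in every Hilbert space. Monotone pairs have the same threshold, and above it their exponent lies between $1/3$ and $\pi/(2\arcsin(1/\kappa))$.

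**Keywords:** Regularized dynamical systems, generalized monotone operators, Minty condition, oracle complexity.

**2010 Mathematics Subject Classification:** 47H05, 65K15, 68Q25, 37N40.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of dimension $n\le\infty$, and let $B:\mathcal H\to\mathcal H$ be a Lipschitz operator that can be evaluated at points of our choice. Given $\varepsilon\in(0,1)$, we consider the problem

$$\text{Find } x\in\mathcal H \text{ with } \|B(x)\|\le\varepsilon. \tag{1}$$

The structure of $B$ is expressed through a second, possibly nonlinear, operator.

**Definition 1.1.** Let $\kappa>1$. An operator $A:\mathcal H\to\mathcal H$ is a *$\kappa$-kernel* if, for some $\lambda>0$,
$$\langle Au-Av,u-v\rangle\ge\lambda\|u-v\|^2,\qquad \|Au-Av\|\le\kappa\lambda\|u-v\|\qquad\forall u,v\in\mathcal H.\qquad\square$$

**Definition 1.2.** The pair $(A,B)$ is

1. *monotone* [18] if $\langle B(u)-B(v),Au-Av\rangle\ge0$ for all $u,v\in\mathcal H$;
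2. a *Minty pair at $z$* if $\langle B(u),Au-Az\rangle\ge0$ for all $u\in\mathcal H$. $\square$

A monotone pair is a Minty pair at every zero of $B$.

The algorithms of [1, 13] for monotone pairs use the kernel, and those of [7, 19] for hidden monotone problems use the underlying parametrization. Hai and Hai [9] studied the regularized system
$$x'(t)=-\beta(t)\,[B(x(t))+\epsilon(t)F(x(t))]$$
and its discretization, extending results for $A=\mathrm{Id}$ such as [5]. They proved strong convergence for linear self-adjoint kernels and left rates in discrete time open. For $F=\mathrm{Id}$, their system does not involve $A$: the kernel has to exist, but it need not be known. This raises two questions. What does it cost not to know a general kernel? And are regularized systems then the best one can do?

For $A=\mathrm{Id}$, regularized systems are far from optimal in moderate dimension. Cutting planes need only $\mathrm{poly}(n,\ln(1/\varepsilon))$ evaluations for monotone operators [16], and even under Minty's condition [2]. Similar bounds hold for contractions in $\ell_p$ norms [6, 10]. Accordingly, the classical lower bounds that are powers of $1/\varepsilon$ [15, 17] require a dimension that is itself a power of $1/\varepsilon$. The exponential lower bounds of [11] concern general Lipschitz maps, while the rates of [8] under hidden convexity are upper bounds.

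We show that an unknown nonlinear kernel changes this picture, however close it is to the identity.

**Definition 1.3.** A *method* chooses points $x_1,x_2,\dots$ deterministically, each as a function of $\kappa$, $\varepsilon$ and the earlier values of $B$. Its *cost* is the first $k$ with $\|B(x_k)\|\le\varepsilon$. Fix $\kappa>1$. Let $\mathcal N(n,\varepsilon)$ be the least worst-case cost over all $1$-Lipschitz operators $B$ that form, with some $\kappa$-kernel, a Minty pair at some $z$ with $\|z\|\le1$. Let $\mathcal N_{\rm mon}(n,\varepsilon)\le \mathcal N(n,\varepsilon)$ be the same quantity for monotone pairs in which $B$ has a zero $z$ with $\|z\|\le1$. $\square$

Only evaluations are counted. Put
$$p_\kappa=\frac{\pi}{\arcsin(1/\kappa)}.$$
Our main result, Corollary 4.5, states that as $\varepsilon\to0$,
$$\mathcal N(n,\varepsilon)=\begin{cases}\varepsilon^{-o(1)} & \text{if } n=o\big(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\big),\\[2pt] \varepsilon^{-p_\kappa+o(1)} & \text{if } n/\ln(1/\varepsilon)\to\infty.\end{cases} \tag{2}$$
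Thus, at the level of exponents, a dimension just above logarithmic is as hard as infinite dimension.

Section 2 collects the tools. Section 3 introduces a regularized system with memory and derives three upper bounds from it.

- Theorem 3.2 gives the exponent $p_\kappa$, up to an arbitrarily small loss, in every dimension.
- Theorem 3.3 halves this exponent for monotone pairs.
- Theorem 3.6 gives $\mathcal N(n,\varepsilon)\le(Cn^C\ln(2/\varepsilon))^n$, where $C$ depends only on $\kappa$.

Section 4 proves two lower bounds, each up to an arbitrarily small loss in the exponent.

- Theorem 4.3 shows that the exponent $p_\kappa$ is necessary for Minty pairs in dimension $O(\ln(1/\varepsilon))$.
- Theorem 4.4 gives the exponent $1/3$ for monotone pairs in dimension $O(\ln(1/\varepsilon))$, for every $\kappa>1$. We do not determine the exact exponent for this smaller class.

Section 5 contains examples.

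Several ingredients are borrowed. The weights of our system are those of discrete fractional calculus [14]. Their analysis uses the contraction property of Dirichlet forms [4] and is in the spirit of multiplier theory [20]. Separating vectors come from an extragradient step [12], as in [2]. Lemma 4.1 uses Nemirovski's adaptive choice of a basis [15], and the clustering in Proposition 4.2 is an online variant of network decomposition [3].

## 2. Preliminaries

### 2.1. Monotone operators

A strongly monotone Lipschitz operator is a homeomorphism of $\mathcal H$. Multiplying a kernel by a positive number does not affect Definition 1.2. After multiplication by $1/(\kappa^2\lambda)$, expanding the square shows that
$$A-\mathrm{Id}\ \text{ is }\rho\text{-Lipschitz},\qquad \rho=\sqrt{1-\kappa^{-2}}. \tag{3}$$
For upper bounds, the following assumption is therefore no restriction.

**Assumption 2.1.** The kernel $A$ satisfies (3), the operator $B$ is $1$-Lipschitz, and $(A,B)$ is a Minty pair at $z$.

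We write $y(x)=Ax-Az$. This map is $2$-Lipschitz and $(1-\rho)$-strongly monotone. It is not available to the method.

**Definition 2.2.** The *margin* of a vector $g$ at $x$ is $\langle g,y(x)\rangle$. A *$t$-cut at $x$* is a unit vector whose margin at $x$ is at least $t$. $\square$

**Lemma 2.3.** *Under Assumption 2.1, let $s=(1-\rho)/8$, $B(x)\neq0$ and $x'=x-sB(x)$. Then $g=B(x')/\|B(x')\|$ is well defined and*
$$\langle g,y(x)\rangle\ge\langle g,y(x')\rangle+4s^2\|B(x)\|. \tag{4}$$
*In particular, if $\|B(x)\|>\varepsilon$, two evaluations give a $t_*$-cut at $x$, where $t_*=4s^2\varepsilon$.*

*Proof.* We have $\|B(x')-B(x)\|\le s\|B(x)\|$. Hence $B(x')\ne0$, and $g$ is within $2s$ of $B(x)/\|B(x)\|$. It follows that
$$\langle g,Ax-Ax'\rangle\ge(1-\rho)s\|B(x)\|-2s\cdot2s\|B(x)\|=4s^2\|B(x)\|.$$
Finally, $\langle g,y(x')\rangle\ge0$ by Minty's condition. $\square$

### 2.2. Difference equations

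For $\alpha\in(0,1)$, write $(1-\zeta)^\alpha=1-\sum_{j\ge1}a_j\zeta^j$. The $a_j$ are positive and sum to one. Moreover,
$$c_k(\alpha):=1-\sum_{j=1}^ka_j=\prod_{j=1}^k\Big(1-\frac\alpha j\Big)\le(k+1)^{-\alpha}. \tag{5}$$
For finitely supported $u,v:\mathbb Z\to\mathcal H$, let $\hat u(\omega)=\sum_ku(k)e^{\mathrm ik\omega}$ in the complexification of $\mathcal H$, and set
$$[u,v]=\sum_k\Big\langle u(k)-\sum_{j\ge1}a_ju(k-j),\,v(k)\Big\rangle,\qquad E(u)=\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\omega}|^\alpha\|\hat u(\omega)\|^2\,d\omega .$$
The argument of $(1-e^{\mathrm i\omega})^\alpha$ has absolute value at most $\alpha\pi/2$. Parseval's identity therefore gives
$$[u,u]\ge\cos(\alpha\pi/2)\,E(u),\qquad |[u,v]|\le\sqrt{E(u)E(v)}. \tag{6}$$

**Lemma 2.4.** *Let $A$ satisfy (3), let $x\in\mathcal H$, and put $v(k)=A(x+u(k))-Ax$. Then*
$$[u,v]\ge\big(\cos(\alpha\pi/2)-\rho\big)E(u).$$

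*Proof.* By the binomial series, $|1-e^{\mathrm i\omega}|^\alpha=2^{\alpha/2}(1-\cos\omega)^{\alpha/2}$ is a nonnegative combination of the functions $1-\cos^l\omega$, $l\ge1$. Each of these is a nonnegative combination of the functions $1-\cos h\omega$, $h\ge1$. Hence there are $\nu_h\ge0$ such that
$$E(u)=\sum_{h\ge1}\nu_h\sum_k\|u(k+h)-u(k)\|^2 .$$
By (3), $E(v-u)\le\rho^2E(u)$. Now apply (6) to $[u,v]=[u,u]+[u,v-u]$. $\square$

### 2.3. Product spaces

The lower bounds use Euclidean products $X_1\times\dots\times X_m$, whose factors we call *levels*. For $x=(x^1,\dots,x^m)$, define the seminorms
$$|x|_0=0,\qquad |x|_l^2=\sum_{j\le l}4^{\,j-l}\|x^j\|^2 .$$
They satisfy
$$\|x^l\|\le|x|_l\le\|x\|,\qquad |x|_{l-1}\le2|x|_l,\qquad\sum_l|x|_l^2\le\tfrac43\|x\|^2. \tag{7}$$

**Lemma 2.5.** *Let $S_1,\dots,S_m$ be finite sets such that distinct points of $S_l$ are more than $d_l$ apart in $|\cdot|_l$. For $2\le l\le m$, suppose that every point of $S_{l-1}$ has at least $D$ points of $S_l$ within $|\cdot|_{l-1}$-distance $d_{l-1}/2$. If $\#S_1\ge D$, then $\#S_m\ge D^m$.*

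*Proof.* The balls around the points of $S_{l-1}$ are disjoint, so $\#S_l\ge D\,\#S_{l-1}$. $\square$

## 3. Regularized dynamical systems and upper bounds

Throughout this section, fix
$$0<\alpha<\frac2\pi\arcsin\frac1\kappa=\frac2{p_\kappa},$$
so that $\cos(\alpha\pi/2)>\rho$. Given an anchor $x$, a scale $t>0$ and a length $N$, consider the system
$$w(k)=c_k(\alpha)\,x+\sum_{j=1}^ka_j\,x(k-j),\qquad x(k)=w(k)-\frac t4\,g(k),\qquad 0\le k<N. \tag{8}$$
Here $g(k)$ is a unit vector supplied after $w(k)$ has been computed. The weight $c_k(\alpha)$ of the anchor is a vanishing regularization coefficient. By induction,
$$\|w(k)-x\|\le Nt/4. \tag{9}$$
The next lemma shows that (8) turns many weak cuts into one strong cut.

**Lemma 3.1.** *Under Assumption 2.1, denote*
$$G=\frac1N\sum_{k<N}g(k),\qquad\bar m=\frac1N\sum_{k<N}\langle g(k),y(w(k))\rangle .$$
*There is $c=c(\alpha,\kappa)>0$ for which (i) and (ii) hold.*

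*(i) $\langle G,y(x)\rangle\ge\bar m-t/2+c\,tN^\alpha\|G\|^2$.*

*(ii) If $\bar m\ge3t/4$, then $G\ne0$ and $G/\|G\|$ is a $t\sqrt{cN^\alpha}$-cut at $x$.*

*Proof.* (i) Let $u(k)=x(k)-x$ for $0\le k<N$, and $u(k)=0$ otherwise. For $0\le k<N$, system (8) reads
$$u(k)-\sum_{j\ge1}a_ju(k-j)=-\frac t4g(k).$$
With $\mu=\cos(\alpha\pi/2)-\rho$, Lemma 2.4 gives
$$\frac t4\sum_{k<N}\langle g(k),\,y(x)-y(x(k))\rangle\ge\mu E(u). \tag{10}$$

Let $e(k)=G$ for $0\le k<N$, and $e(k)=0$ otherwise. Then $[u,e]=-tN\|G\|^2/4$. By (5) and (6),
$$\cos(\alpha\pi/2)\,E(e)\le[e,e]=\|G\|^2\sum_{k<N}c_k(\alpha)\le\frac{N^{1-\alpha}}{1-\alpha}\|G\|^2.$$
The second inequality in (6) now yields
$$E(u)\ge(1-\alpha)\cos(\alpha\pi/2)\,(t/4)^2N^{1+\alpha}\|G\|^2.$$
Insert this into (10), divide by $tN/4$, and use $\|y(x(k))-y(w(k))\|\le t/2$. This proves (i) with $c=\mu(1-\alpha)\cos(\alpha\pi/2)/4$.

(ii) By (i), $\langle G,y(x)\rangle\ge t/4+ctN^\alpha\|G\|^2$. The right side is positive and at least $t\sqrt{cN^\alpha}\,\|G\|$. $\square$

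### 3.1. Convergence rate

**Theorem 3.2.** *For every $\kappa>1$ and $\delta>0$ there is $C$ such that $\mathcal N(n,\varepsilon)\le C\varepsilon^{-p_\kappa-\delta}$ for all $n\le\infty$ and $\varepsilon\in(0,1)$.*

*Proof.* Choose $\alpha$ with $2/\alpha\le p_\kappa+\delta$. Run (8) with $x=0$, $t=t_*$ and the cuts of Lemma 2.3. If no evaluation solves (1), Lemma 3.1(ii) gives
$$t_*\sqrt{cN^\alpha}\le\|y(0)\|\le2.$$
This fails for some $N=O(\varepsilon^{-2/\alpha})$. $\square$

### 3.2. The case when the pair is monotone

For monotone pairs we combine (8) with Tikhonov regularization and restarts.

**Theorem 3.3.** *For every $\kappa>1$ and $\delta>0$ there is $C$ such that $\mathcal N_{\rm mon}(n,\varepsilon)\le C\varepsilon^{-p_\kappa/2-\delta}$ for all $n\le\infty$ and $\varepsilon\in(0,1)$.*

*Proof.* Assume (3), and put
$$r_0=\frac3{1-\rho},\qquad \sigma=\frac{\varepsilon}{2r_0},\qquad B_\sigma=\frac{B+\sigma\,\mathrm{Id}}2 .$$
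The operator $B_\sigma$ is $1$-Lipschitz. It has a unique zero $z_\sigma$, because $B_\sigma\circ A^{-1}$ is strongly monotone and Lipschitz.

Monotonicity of $(A,B)$ gives $\langle z_\sigma,Az_\sigma-Az\rangle\le0$. Hence $(1-\rho)\|z_\sigma-z\|^2\le2\|z_\sigma-z\|$, and so $\|z_\sigma\|\le r_0$. Consequently,
$$\|B(x)\|\le\varepsilon/2+\|x-z_\sigma\|\qquad\forall x. \tag{11}$$

We now apply Lemmas 2.3 and 3.1 to $B_\sigma$, with $y(x)=Ax-Az_\sigma$. We have
$$\langle B_\sigma(x),y(x)\rangle\ge4s\sigma\|x-z_\sigma\|^2.$$
If $B_\sigma(x)=0$, then $x$ solves (1). Otherwise the point $x'$ of Lemma 2.3 satisfies $\|x'-z_\sigma\|\ge\|x-z_\sigma\|/2$ and $\|B_\sigma(x')\|\le2\|B_\sigma(x)\|$. Thus (4) gives
$$\langle g,y(x)\rangle\ge\frac{s\sigma\|x-z_\sigma\|^2}{2\|B_\sigma(x)\|}+4s^2\|B_\sigma(x)\|\ge2\sqrt{s^3\sigma}\,\|x-z_\sigma\|. \tag{12}$$

Suppose that $\|x-z_\sigma\|\le r$. Run (8) from $x$ with these cuts, with $t=r\sqrt{s^3\sigma}$, and with the least $N$ such that $t\sqrt{cN^\alpha}>2r$. Then $N=O(\sigma^{-1/\alpha})$. Since $\|y(x)\|\le2r$, Lemma 3.1(ii) forces $\bar m<t$. By (12), the mean of the points $w(k)$ lies within $r/2$ of $z_\sigma$.

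Starting from $x=0$ and $r=r_0$, we repeat this $O(\ln(2/\varepsilon))$ times. By (11), the last point solves (1). It remains to take $1/\alpha<p_\kappa/2+\delta$. $\square$

### 3.3. The case when the dimension is small

When the cuts in (8) nearly cancel, some direction is cut from both sides. Such a direction can be eliminated from later cuts, and at most $n$ eliminations can be nested. The following notion records them.

**Definition 3.4.** Let $n<\infty$. A *$j$-frame of defect $t$ at $x$* consists of orthonormal vectors $v_1,\dots,v_j$ and vectors $h_1^\pm,\dots,h_j^\pm$ such that
$$\|h_a^\pm\mp v_a\|\le\frac1{2\sqrt n},\qquad\langle h_a^\pm,y(x)\rangle\ge-t\qquad(1\le a\le j).$$
Its *space* is $V=\operatorname{span}\{v_1,\dots,v_j\}$. $\square$

Since $\|h_a^\pm\|\le2$, moving $x$ by a distance $r$ increases the defect by at most $4r$.

**Lemma 3.5.** *(i) For a frame with space $V$ and a unit vector $g$, there is a nonnegative combination $h$ of the $h_a^\pm$, of total weight at most $2\sqrt n$, such that $g+h\perp V$.*

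*(ii) Let $g(0),\dots,g(N-1)\in\mathbb R^n$ have mean $G$, with $\|G\|\le\vartheta$, and let $\vartheta,W>0$. For all but a fraction at most $n/W$ of the indices $k$, some nonnegative combination of these vectors, of total weight at most $2W$, lies within $2W\vartheta$ of $-g(k)$.*

*Proof.* (i) Any $v\in V$ is a nonnegative combination of the $\pm v_a$ of total weight at most $\sqrt n\|v\|$. Replacing $\pm v_a$ by the projection of $h_a^\pm$ onto $V$ leaves an error in $V$ of norm at most $\|v\|/2$. Start with the projection of $-g$, repeat the step on each error, and sum the geometric series.

(ii) Consider the norm
$$\|u\|_\circ=\frac1N\sum_l|\langle g(l),u\rangle|+\vartheta\|u\|$$
and its dual norm $\|\cdot\|^\circ$. By Auerbach's lemma, there is a basis $u_1,\dots,u_n$ with $\|u_a\|_\circ=1$ whose coordinate functionals have norm one. Then $\|g\|^\circ\le\sum_a|\langle g,u_a\rangle|$ for every $g$. The mean of the numbers $\|g(k)\|^\circ$ is therefore at most $n$, and $\|g(k)\|^\circ\le W$ outside a fraction at most $n/W$ of the indices.

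For such an index, the form of the dual unit ball gives
$$-g(k)=\frac WN\sum_l\theta_l\,g(l)+e,\qquad|\theta_l|\le1,\quad\|e\|\le W\vartheta.$$
The combination $\frac WN\sum_l(1+\theta_l)g(l)=-g(k)-e+WG$ has the required properties. $\square$

**Theorem 3.6.** *For every $\kappa>1$ there is $C$ such that, for all $n<\infty$ and $\varepsilon\in(0,1)$,*
$$\mathcal N(n,\varepsilon)\le\big(Cn^C\ln(2/\varepsilon)\big)^n.$$

*Proof.* Take $\alpha=1/p_\kappa$. We may assume that every evaluation below has $\|B\|>\varepsilon$, since otherwise the method has finished.

Fix an integer $N_0$ with $cN_0^\alpha\ge4$. By Lemma 3.1(ii), $N_0$ cuts can be combined into one with twice the guaranteed margin. Iterating $b$ times and using (9), we obtain:

$(*)$ a $t$-cut at $x$ can be built from $2^{-b}t$-cuts at $N_0^b$ adaptively chosen points, all within distance $N_0t$ of $x$.

Put
$$M_1=9N_0,\qquad W=8nM_1,\qquad\vartheta=\frac1{4W\sqrt n}.$$
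Let $N$ be the least integer with $cN^\alpha\vartheta^2\ge M_1+2$. Put $M=2W(M_1+N)$, and let $b$ be the least integer with $2^b\ge8\sqrt n\,M$. Both $N$ and $N_0^b$ are bounded by $Cn^C$.

For $0<t\le3$, we construct two families of procedures.

- $\mathsf Q_j(x,t)$, for $1\le j\le n$, returns either a $t$-cut at $x$ or a $j$-frame of defect $Mt$ at $x$.
- $\mathsf R_j(x,t)$, for $0\le j\le n$, returns either a $t$-cut at $x$ (*first kind*), or a $j$-frame of defect $M_1t$ at $x$ together with a $(-M_1t)$-cut at $x$ orthogonal to its space (*second kind*).

The procedure $\mathsf R_0$ returns the empty frame and the cut of Lemma 2.3.

*Construction of $\mathsf Q_{j+1}$ from $\mathsf R_j$.* If $t\le t_*$, return the cut of Lemma 2.3. Otherwise run (8), taking for $g(k)$ the cut returned by $\mathsf R_j(w(k),t)$.

*Case 1.* At most a fraction $1/(8M_1)$ of the answers are of the second kind. Then $\bar m\ge3t/4$, and $G/\|G\|$ is a $t$-cut at $x$ by Lemma 3.1(ii).

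*Case 2.* $\|G\|\ge\vartheta$. Lemma 3.1(i) gives
$$\langle G,y(x)\rangle\ge(-M_1-1+cN^\alpha\vartheta^2)\,t\ge t.$$
Since $\|G\|\le1$, the vector $G/\|G\|$ is again a $t$-cut.

*Case 3.* Neither case applies. By Lemma 3.5(ii), there are an answer $g(k)$ of the second kind and a nonnegative combination $h$ of the $g(l)$, of weight at most $2W$, with $\|h+g(k)\|\le1/(2\sqrt n)$. Append
$$v_{j+1}=h_{j+1}^+=g(k),\qquad h_{j+1}^-=h$$
to the frame that came with $g(k)$. By (9), every $g(l)$ and every vector $h_a^\pm$ of the old frame has margin at least $-(M_1+N)t$ at $x$. We thus obtain a $(j+1)$-frame of defect $Mt$ at $x$.

*Construction of $\mathsf R_j$ from $\mathsf Q_j$.* Put $x_0=x$ and $t_i=2^{-i}t$. At stage $i=0,1,\dots$, try to build a $t_i$-cut at $x_i$ by $(*)$, calling $\mathsf Q_j(\cdot,2^{-b}t_i)$ for the required cuts. If a call returns a frame, let $x_{i+1}$ be the point of that call, abandon the stage, and begin stage $i+1$.

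No frame is returned once $t_i\le t_*$. So some stage $i$ succeeds and produces a cut $g$, and at most $S=2+\log_2(3/t_*)$ stages are used.

If $i=0$, return $g$. If $i\ge1$, we also hold a frame at $x_i$ of defect
$$M2^{1-b}t_i\le\frac{t_i}{4\sqrt n}.$$
Lemma 3.5(i) gives a vector $g+h$, orthogonal to the space of this frame, with margin at least $t_i/2$ at $x_i$. In particular, $g+h\neq0$. Since $\|x_i-x\|\le2N_0t$, its normalization is a $(-4N_0t)$-cut at $x$. The frame has defect at most $t+8N_0t\le M_1t$ at $x$. This is an answer of the second kind.

*Conclusion.* By induction, $\mathsf R_j$ makes at most $2(SNN_0^b)^j$ evaluations. Consider $\mathsf R_n(0,3)$. An answer of the first kind is impossible, because $\|y(0)\|\le2$. An answer of the second kind is impossible, because no unit vector is orthogonal to $\mathbb R^n$. Hence one of the first $2(SNN_0^b)^n$ evaluations solves (1). $\square$

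## 4. Lower bounds in logarithmic dimension

We answer the queries of a method one at a time and exhibit the pair $(A,B)$ at the end. Each level forces about $D$ queries for every step of progress on the preceding level, so the costs of the levels multiply. To obtain the sharp exponent, the loss of scale from one level to the next must be almost no larger than the loss within a level.

Our kernels have a strong monotonicity constant at most $1$ and a Lipschitz bound at least $1$. They can therefore be extended to larger dimensions by the identity, with $B$ extended by zero.

### 4.1. A single block

Let $\gamma\in(0,1/2)$, and let $D$ be a positive integer. On $\mathbb R^{3D}$, define
$$\mathcal C_{il}=\frac{\sin\pi\gamma}{\pi(l-i+\gamma)}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\gamma(\pi-\omega)}e^{-\mathrm i(l-i)\omega}\,d\omega,\qquad0\le i,l<3D.$$
The integral formula shows that
$$\|\mathcal C\|\le1,\qquad\langle\mathcal C\xi,\xi\rangle\ge\cos(\pi\gamma)\|\xi\|^2. \tag{13}$$
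Let $e=(3D)^{-1/2}(1,\dots,1)$. For an orthogonal matrix $U$, put $T_U(\xi)=U(\mathcal CU^{T}\xi+e)$.

**Lemma 4.1.** *There is $c_\gamma\in(0,1]$ such that the following holds with $\Delta=c_\gamma D^{\gamma-1/2}$. One can answer up to $D$ adaptively chosen points $\xi_1,\xi_2,\dots\in\mathbb R^{3D}$ with unit vectors $g_1,g_2,\dots$ so that, at the end, a single orthogonal matrix $U$ satisfies $\langle g_j,T_U(\xi_j)\rangle\ge\Delta$ for all $j$.*

*Proof.* For $D\le k<3D$, computing residues gives
$$\frac{\prod_{l=0}^{k-1}(t-l)}{\prod_{i=0}^k(t-i+\gamma)}=\sum_{i=0}^k\frac{\nu^k_i}{t-i+\gamma},\qquad\nu_i^k=c_i(\gamma)\,c_{k-i}(1-\gamma),$$
in the notation of (5). Put $\nu_i^k=0$ for $i>k$. Letting $t\to\infty$, and then taking $t=0,\dots,k-1$, we find
$$\sum_i\nu_i^k=1,\qquad\sum_i\nu_i^k\,\mathcal C_{il}=0\quad(l<k). \tag{14}$$
By (5), after splitting the sum at $i=k/2$,
$$\|\nu^k\|^2\le\sum_{i=0}^k(i+1)^{-2\gamma}(k-i+1)^{2\gamma-2}=O_\gamma(k^{-1}+k^{-2\gamma})=O_\gamma(D^{-2\gamma}).$$

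We choose the columns $f_0,f_1,\dots$ of $U$ gradually. The first $D$ are arbitrary orthonormal vectors. On receiving $\xi_j$, put $k=D+2j-1$. Extend the orthonormal family by $f_{k-1}$ and $f_k$ so that $\xi_j\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$. Answer
$$g_j=\frac1{\|\nu^k\|}\sum_{i\le k}\nu_i^kf_i.$$
For any completion of $U$, (14) gives $\langle g_j,T_U(\xi_j)\rangle=(3D)^{-1/2}/\|\nu^k\|$. This is at least $\Delta$ for a suitable $c_\gamma$. $\square$

### 4.2. Minty pairs

Fix $\gamma\in(0,1/2)$ with $\cos\pi\gamma>1/\kappa$, and $\eta\in(0,1/3)$ with
$$1+3\eta\le\kappa(\cos\pi\gamma-3\eta). \tag{15}$$
For integers $P,I\ge2$, put
$$D=P^I,\quad J=PI,\quad M_0=6\kappa e^{3/\eta},\quad\tau=\frac{\eta\Delta}{8\cdot9^IM_0\sqrt J},\quad R_l=\tau^l,\quad d_l=\frac{\Delta R_l}8 .$$
Each of the $m$ levels is a product of $J$ copies of $\mathbb R^{3D}$, called *blocks*. The blocks of a level are labelled by a *rank* $i\in\{0,\dots,I-1\}$ and one of $P$ *colours*. The total dimension is $3DJm$.

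**Proposition 4.2.** *Suppose that fewer than $D^m$ points are chosen adaptively. One can answer each point $q$ with a unit vector $g(q)$, lying in a single block, so that the following holds at the end. There is a $\kappa$-kernel $A$ with $\|A^{-1}0\|\le1$ such that*
$$\langle g(q),Ax\rangle\ge\frac{\Delta}{16\kappa}\|\Pi_qAx\|>0\qquad\text{whenever }\|x-q\|\le d_m. \tag{16}$$
*Here $\Pi_q$ is the projection onto the block of $g(q)$.*

*Proof.* *Step 1: the answers.* Level $l$ maintains a set $S_l$ of *served* points, grouped in *clusters*. Each cluster has a centre, a rank and a colour, and hence a block. It also has its own run of Lemma 4.1. At level $l$, put $r_i=9^{\,i-I}d_{l-1}$ for $0\le i\le I$. Then $r_0=M_0\sqrt J\,R_l/\eta$.

A point $q$ enters at level $m$. Suppose it has reached level $l$. If $|q-q'|_l\le d_l$ for some $q'\in S_l$, answer $g(q)=g(q')$. Otherwise examine the ranks $i=0,\dots,I-1$ in order, measuring distances by $|\cdot|_{l-1}$.

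- If a centre of rank $i$ lies within $r_i$ of $q$, select its cluster and stop.
- Otherwise, if fewer than $P$ centres of rank $i$ lie within $4r_i$ of $q$, create a cluster with centre $q$, rank $i$ and a colour different from theirs. Select it and stop.
- Otherwise continue with the next rank.

If no cluster is selected, or the selected cluster already contains $D$ points, then $q$ *passes* to level $l-1$.

In the remaining case, add $q$ to the cluster and to $S_l$. Let $R_l\xi$ be the component of $q$ in the block of the cluster. If $\|\xi\|\le2\kappa$, answer with the vector that the cluster's run of Lemma 4.1 assigns to $\xi$. If $\|\xi\|>2\kappa$, answer $\xi/\|\xi\|$.

*Step 2: every point receives an answer.* We claim that a centre of rank $i$ has at least $P^i$ served points within distance $r_i/2$. For $i=0$, the centre itself is served. Assume the claim for rank $i$. Centres of this rank are more than $r_i$ apart. A point that goes beyond rank $i$ therefore has at least $P^{i+1}$ served points within
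$$4r_i+r_i/2=r_{i+1}/2.$$
This proves the claim.

The same count shows that a point for which no cluster is selected has $D$ served points within $r_I/2=d_{l-1}/2$. A point that selects a full cluster has $D$ served points within $2r_i\le d_{l-1}/2$. Every point of $S_{l-1}$ has passed level $l$. If some point passed level $1$, Lemma 2.5 would give $\#S_m\ge D^m$, which is impossible.

*Step 3: the kernel.* At the end, each cluster has a matrix $U$ from Lemma 4.1. Define
$$\chi(t)=\begin{cases}1,&t\le2\kappa,\\ \big(1-\frac\eta3\ln\frac t{2\kappa}\big)_+,&t>2\kappa,\end{cases}\qquad \Phi_U(\xi)=\chi(\|\xi\|)\,(T_U(\xi)-\xi).$$
Since $\|T_U(\xi)-\xi\|\le2\|\xi\|+1$, we have $\|\Phi_U\|\le M_0$. For a cluster of level $l$, rank $i$ and centre $o$, put
$$\psi(x)=\min\big\{1,\ (2-|x-o|_{l-1}/r_i)_+\big\}.$$
The component of $A$ in a block $\mathsf b$ of level $l$ is
$$(Ax)^{\mathsf b}=x^{\mathsf b}+\sum\psi(x)\,R_l\,\Phi_U(x^{\mathsf b}/R_l),$$
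where the sum is over the clusters that use this block. Their centres are more than $4r_i$ apart, so at most one term is nonzero.

The map $A$ is Lipschitz. Almost everywhere, its derivative is a sum of three terms.

- The first is block diagonal, with blocks $(1-\theta)\mathrm{Id}+\theta\,U\mathcal CU^T$, where $0\le\theta\le1$. It satisfies the inequalities (13).
- The second comes from differentiating $\chi$. It is block diagonal and has norm at most $\eta$.
- The third comes from differentiating $\psi$. On a vector $v$, its level-$l$ component has norm at most $\sqrt J\,M_0R_l|v|_{l-1}/r_0=\eta|v|_{l-1}$. By (7), this term has norm at most $2\eta$.

Hence $A$ is $(\cos\pi\gamma-3\eta)$-strongly monotone and $(1+3\eta)$-Lipschitz. By (15), it is a $\kappa$-kernel, and
$$\|A^{-1}0\|\le\kappa\|A0\|\le\kappa\sqrt J\sum_{l\ge1}R_l\le2\kappa\sqrt J\,\tau\le1.$$
The same estimates and (7) give
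$$\|(Ax)^l-(Ax')^l\|\le2|x-x'|_l. \tag{17}$$

*Step 4: the margins.* Let $q'\in S_l$ and $\mu=\langle g(q'),Aq'\rangle$. The cluster of $q'$ has $\psi(q')=1$.

If $\|\xi\|\le2\kappa$, Lemma 4.1 gives $\mu\ge\Delta R_l$, while $\|\Pi_{q'}Aq'\|\le3\kappa R_l$. If $\|\xi\|>2\kappa$, then (13) gives
$$\mu\ge\Big(\frac{\|\xi\|}\kappa-1\Big)R_l\ge\frac{\|\xi\|R_l}{2\kappa},$$
while $\|\Pi_{q'}Aq'\|\le2\|\xi\|R_l$. In both cases,
$$\mu\ge\Delta R_l,\qquad\|\Pi_{q'}Aq'\|\le4\kappa\mu/\Delta.$$

Every point $q$ received the answer of some $q'\in S_l$ with $|q-q'|_l\le d_l$, possibly $q'=q$. If $\|x-q\|\le d_m$, then (17) gives $\|(Ax)^l-(Aq')^l\|\le4d_l\le\mu/2$. Therefore
$$\langle g(q),Ax\rangle\ge\mu/2,\qquad\|\Pi_qAx\|\le8\kappa\mu/\Delta,$$
which proves (16). $\square$

**Theorem 4.3.** *For every $\kappa>1$ and $\delta>0$ there are $C,\varepsilon_0>0$ such that*
$$\mathcal N(n,\varepsilon)\ge\varepsilon^{-p_\kappa+\delta}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }n\ge C\ln(1/\varepsilon).$$

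*Proof.* Let $m\ge2$ and $r=d_m/3$, and consider the first $D^m-1$ queries of a method. Call a query *new* if it is more than $r$ away from all earlier new queries. Submit the new queries to Proposition 4.2.

For a new query $q$, let $Q_q$ be the set of earlier new queries. With $\operatorname{dist}(x,\emptyset)=\infty$, put
$$f_q(x)=\Big(\min\big\{3r-\|x-q\|,\ \operatorname{dist}(x,Q_q)-r\big\}\Big)_+ .$$
Write $f=(f_q)_q$ and define
$$B(x)=\frac1{2mD}\sum_q\frac{f_q(x)^m}{\|f(x)\|_{\ell_m}^{m-1}}\;g(q),$$
with $B(x)=0$ when $f(x)=0$.

The function $f_q$ vanishes at all queries made before $q$. The value of $B$ at a query is thus determined when the query is made, and we give it as the answer.

By (16), $(A,B)$ is a Minty pair at $z=A^{-1}0$. Each $f_q$ is $1$-Lipschitz and there are fewer than $D^m$ of them, so $f$ is $D$-Lipschitz into $\ell_m$. Differentiation and Hölder's inequality show that the map $f\mapsto(f_q^m/\|f\|_{\ell_m}^{m-1})_q$ is $(2m-1)$-Lipschitz from the nonnegative orthant of $\ell_m$ into $\ell_1$. Hence $B$ is $1$-Lipschitz.

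Let $x$ be a query. The earliest new query $q$ within $2r$ of $x$ has $f_q(x)\ge r$, so $\|f(x)\|_{\ell_m}\ge r$. Let $v$ be obtained from $Ax$ by normalizing each nonzero block. Then $\|v\|\le\sqrt{mJ}$. By (16), $\langle g(q),v\rangle\ge\Delta/(16\kappa)$ whenever $f_q(x)>0$. Therefore
$$\|B(x)\|\ge\varepsilon_m:=\frac{\Delta\,r}{32\,\kappa\,mD\sqrt{mJ}}.$$
We have proved that $\mathcal N(n,\varepsilon)\ge D^m$ if $\varepsilon<\varepsilon_m$ and $n\ge3DJm$.

With all other parameters fixed, $\ln(1/\varepsilon_m)=m\ln(1/\tau)+O(\ln m)$. Choosing the largest $m$ with $\varepsilon<\varepsilon_m$ gives
$$\mathcal N(n,\varepsilon)\ge\varepsilon^{-\ln D/\ln(1/\tau)+o(1)}\qquad\text{for } n\ge C\ln(1/\varepsilon).$$
By the definition of $\tau$,
$$\lim_{P\to\infty}\frac{\ln D}{\ln(1/\tau)}=\frac{I}{\frac12+I(\frac12-\gamma)}.$$
As $I\to\infty$, this tends to $1/(\frac12-\gamma)$. As $\pi\gamma$ increases to $\arccos(1/\kappa)$, the latter tends to $p_\kappa$. Choosing $\gamma$, $\eta$, $I$ and $P$ in this order completes the proof. $\square$

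### 4.3. Monotone pairs

The pairs of Theorem 4.3 need not be monotone. To obtain monotone pairs, we compose the kernel with the metric projection $\operatorname{Proj}_\Omega$ onto a polytope.

**Theorem 4.4.** *For every $\kappa>1$ and $\delta>0$ there are $C,\varepsilon_0>0$ such that*
$$\mathcal N_{\rm mon}(n,\varepsilon)\ge\varepsilon^{-1/3+\delta}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }n\ge C\ln(1/\varepsilon).$$
*This holds even for operators $B=\frac12\operatorname{Proj}_\Omega\circ A$, where the polytope $\Omega$ is known to the method.*

*Proof.* Choose $\eta\in(0,1/4]$ with $1+3\eta\le\kappa(1-3\eta)$, and an integer $D\ge2$. Each level is now $\mathbb R^D$, with coordinates $x^l_i$. Put
$$\tau=\frac{\eta}{128D^{3/2}},\quad R_l=\tau^l,\quad u_l=\frac{R_l}{2D},\quad d_l=\frac{u_l}8,\quad b_l=\frac{u_m}2\Big(\frac{\eta\tau}{12}\Big)^{m-l},$$
and let
$$\Omega=\Big\{g:\ \sum_{l,i}|g^l_i|/b_l\le1\Big\}.$$

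*Step 1: admissible kernels.* We take $(Ax)^l_i=x^l_i+\varphi_{l,i}(x)$. Each $\varphi_{l,i}$ is required to be $1$-Lipschitz for the pseudometric
$$\varrho_{l,i}(x,x')=\frac\eta{\sqrt D}\,|x-x'|_{l-1}+\eta\,|x_i^l-x_i'^{\,l}|$$
and to satisfy
$$|\varphi_{l,i}(x)|\le\min\big\{R_l,\ (2R_l-\eta|x_i^l|)_+\big\}. \tag{18}$$
By (7), $A-\mathrm{Id}$ is $3\eta$-Lipschitz. Thus $A$ is a $\kappa$-kernel, $B=\frac12\operatorname{Proj}_\Omega\circ A$ is $1$-Lipschitz, and $(A,B)$ is monotone. By (18), the zero $z=A^{-1}0$ satisfies $\|z\|\le\sqrt D\sum_lR_l\le1$.

During the run we impose further pointwise upper and lower bounds on the $\varphi_{l,i}$. The admissible functions for a coordinate will always form a nonempty convex set. Its pointwise supremum $\varphi_{l,i}^+$ and infimum $\varphi_{l,i}^-$ are again admissible.

*Step 2: registration.* We omit the index $l$ in this step and the next. To *register* a point $q$ at level $l$, add it to a set $S_l$ and compute
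$$v(q)=\max_i\ \max\{q_i+\varphi_i^+(q),\ -q_i-\varphi_i^-(q)\}.$$
Choose a coordinate $i_0$ and a sign attaining the maximum. We call $i_0$ the *leader*. On the ball $\mathcal U(q)=\{x:|x-q|_l\le d_l\}$, require $\varphi_{i_0}$ to equal the current $\varphi_{i_0}^+$ or $\varphi_{i_0}^-$, according to that sign. For $i\neq i_0$, put $\bar\varphi_i=(\varphi_i^++\varphi_i^-)/2$ and require on $\mathcal U(q)$ that
$$\min\{\varphi_i^-+u,\ \bar\varphi_i\}\le\varphi_i\le\max\{\varphi_i^+-u,\ \bar\varphi_i\}.$$
The function $\bar\varphi_i$ remains admissible.

Call a coordinate of $Ax$ *determined* if all admissible choices give it the same value. On $\mathcal U(q)$, each function $x_i+\varphi_i^\pm(x)$ differs from its value at $q$ by at most $2d=u/4$. Hence, for $x\in\mathcal U(q)$:

(a) the leader $(Ax)_{i_0}$ is determined, and $|(Ax)_{i_0}|\ge v(q)-u/4$;

(b) every other coordinate of level $l$ is either determined or has absolute value at most $|(Ax)_{i_0}|-u/2$.

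For (b), note that $\varphi_i(x)=\bar\varphi_i(x)$ if $\varphi_i^+(x)-\varphi_i^-(x)\le2u$. Otherwise both bounds move inwards by $u$.

Call $q$ *blocking* if $v(q)\ge R/2$.

*Step 3: non-blocking points have many neighbours.* Call an earlier point of $S_l$ *near* if its $|\cdot|_{l-1}$-distance from $q$ is at most $3R\sqrt D/\eta$.

*Claim:* if there are fewer than $D$ near points, then $q$ is blocking.

Choose a coordinate $i$ that is not the leader of any near point. If $|q_i|>R/\eta$, then $v(q)\ge R$ by (18). Otherwise consider
$$F_k(x)=R-\varrho_i(x,q)-ku.$$
We show by induction over the registrations before $q$ that $F_k$ satisfies all upper bounds imposed on $\varphi_i$, where $k$ counts the near points registered so far. This property implies $\varphi_i^+\ge F_k$, since the maximum of $F_k$ and an admissible function is then admissible.

The function $F_0$ satisfies the upper bound in (18). At a near point, the new upper bound is at least $\varphi_i^+-u\ge F_{k+1}$. At any other point $q'$, the new upper bound is at least $-R$. It is imposed only on $\mathcal U(q')$, where $F_k\le-2R+2d\le-R$ by (7). This completes the induction.

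Consequently $\varphi_i^+(q)\ge R-Du=R/2$. Symmetrically, $\varphi_i^-(q)\le-R/2$. Hence $v(q)\ge R/2$, as claimed.

*Step 4: processing a query.* A query $x$ visits the levels $l=m,m-1,\dots$ in order. At level $l$, take the earliest $q\in S_l$ with $x\in\mathcal U(q)$. If there is none, register $q=x$. Stop if $q$ is blocking.

By Step 3 and (7), a query that does not stop at level $l$ has at least $D$ points of $S_l$ within $|\cdot|_{l-1}$-distance
$$\frac{3R_l\sqrt D}\eta+2d_l\le\frac{4R_l\sqrt D}\eta=\frac{d_{l-1}}2.$$
By Lemma 2.5, each of the first $D^m-1$ queries stops at some level.

*Step 5: the answer is determined.* Let $x$ stop at level $l$, and put $Y=Ax$ for any admissible $A$. Note that $b_j\le u_j/2$ for all $j$. By (a), the leader of level $l$ satisfies
$$|Y^l_{i_0}|-b_l\ge R_l/4. \tag{19}$$
Thus $Y\notin\Omega$. The optimality conditions for the projection give
$$(\operatorname{Proj}_\Omega Y)^j_i=\operatorname{sign}(Y_i^j)\,\big(|Y_i^j|-\nu/b_j\big)_+,$$
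where $\nu>0$ is the unique number that places this vector on the boundary of $\Omega$. The coordinates of the projection are at most $b_j$ in absolute value. Therefore
$$\nu\ge b_j(|Y_i^j|-b_j)\qquad\forall j,i. \tag{20}$$

Every undetermined coordinate satisfies $b_j|Y_i^j|\le\nu$. For $j\ge l$, this follows from (b) and from (20) applied to the leader of level $j$. For $j<l$, (18) shows that an undetermined coordinate has $|Y_i^j|\le3R_j/\eta$. Since $b_{j}R_{j}=(\eta/12)\,b_{j+1}R_{j+1}$, (19) and (20) give
$$b_j|Y_i^j|\le b_lR_l/4\le\nu.$$

Replacing all undetermined coordinates of $Y$ by zero therefore does not change its projection. So $B(x)$ is the same for all admissible kernels, and we give this value as the answer. Any kernel that is admissible at the end reproduces all the answers.

Since $\operatorname{Proj}_\Omega Y$ lies on the boundary of $\Omega$, every answer has norm at least
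$$\varepsilon_m:=\frac{b_1}{2\sqrt{Dm}}.$$
Thus $\mathcal N_{\rm mon}(n,\varepsilon)\ge D^m$ for $\varepsilon<\varepsilon_m$ and $n\ge Dm$. For fixed $D$ and $\eta$,
$$\ln(1/\varepsilon_m)=m\ln\frac{12}{\eta\tau^2}+O(\ln m).$$
The ratio $\ln D/\ln(12/(\eta\tau^2))$ tends to $1/3$ as $D\to\infty$. We conclude as in Theorem 4.3. $\square$

### 4.4. The threshold

**Corollary 4.5.** *Fix $\kappa>1$, let $n=n(\varepsilon)\le\infty$, and let $\varepsilon\to0$.*

*(i) If $n=o\big(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$, then both $\mathcal N(n,\varepsilon)$ and $\mathcal N_{\rm mon}(n,\varepsilon)$ are $\varepsilon^{-o(1)}$.*

*(ii) If $n/\ln(1/\varepsilon)\to\infty$, then*
$$\mathcal N(n,\varepsilon)=\varepsilon^{-p_\kappa+o(1)},\qquad\varepsilon^{-1/3+o(1)}\le\mathcal N_{\rm mon}(n,\varepsilon)\le\varepsilon^{-p_\kappa/2-o(1)}.$$

*Proof.* In (i), Theorem 3.6 gives $\ln\mathcal N(n,\varepsilon)=O(n\ln\ln(1/\varepsilon))=o(\ln(1/\varepsilon))$. Assertion (ii) follows from Theorems 3.2, 3.3, 4.3 and 4.4, because $\delta$ is arbitrary. $\square$

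## 5. Examples

**Example 5.1.** (*The case when $A=\mathrm{Id}$.*) If $\|B(x)\|>\varepsilon$, Lemma 2.3 gives a unit vector $g$ with $\langle g,x-z\rangle\ge t_*$. The half-space $\{x':\langle g,x'-x\rangle\le0\}$ then contains the ball of radius $t_*$ about $z$. Hence the ellipsoid method solves (1) with $O(n^2\ln(2/\varepsilon))$ evaluations.

For $n=\lceil\ln^2(1/\varepsilon)\rceil$, this is $O(\ln^5(1/\varepsilon))$. In the same dimension, Minty pairs with an unknown kernel require $\varepsilon^{-4+o(1)}$ evaluations when $\kappa=\sqrt2$, and $\varepsilon^{-6+o(1)}$ when $\kappa=2$. As $\kappa$ decreases to $1$, the exponent tends to $2$, not to $0$. $\square$

**Example 5.2.** (*The case when $A$ is close to $\mathrm{Id}$.*) Suppose that an input $x$ produces a state $Ax$, where the unknown error $A-\mathrm{Id}$ is $0.01$-Lipschitz and $\|A^{-1}0\|\le1$. If the state is observed, the iteration $x\mapsto x-Ax$ gains two digits per step.

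Suppose instead that only the saturated reading $\operatorname{Proj}_\Omega(Ax)$ is observed, with $\Omega$ as in the proof of Theorem 4.4 for $\eta=1/300$. In dimension $O_\delta(\ln(1/\varepsilon))$, every deterministic method then needs at least $\varepsilon^{-1/3+\delta}$ readings in the worst case to bring the reading below a small $\varepsilon$. $\square$

## 6. Conclusion

We have located, up to a factor $\ln\ln(1/\varepsilon)$, the dimension at which an unknown strongly monotone Lipschitz kernel makes the cost of Problem (1) a power of $1/\varepsilon$. For Minty pairs above this threshold, the exponent is exactly $\pi/\arcsin(1/\kappa)$. The regularized system (8) attains it up to an arbitrarily small loss, and no deterministic method can improve it by exploiting the dimension. Below the threshold, the same system combined with the elimination of directions needs only $\varepsilon^{-o(1)}$ evaluations.

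Three questions remain open: the exact exponent for monotone pairs, the behaviour between the two regimes in (2), and the corresponding lower bounds for randomized methods.
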